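\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\qed}{\hfill\rule{.07in}{.1in}\medskip}
\def\eps{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Arbitrarily many transitions between mixed-mode oscillations and spiking in a three time scale model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jalics, Krupa and Rotstein reduced a neuronal model to a three time scale system with coefficients $-b>a>0$. They conjectured that a single primary canard, with an explicit singular limit, separates mixed-mode oscillations from spiking. We prove a lower bound that rules out this description in general. If $a/|b|$ is fixed in $(0,1/2]$ and $|a+b|$ is sufficiently small, then the limiting system has a primary singular canard for at least $0.17/|a+b|$ values of the control parameter. The transversality conjecture of the same authors fails for at least $0.17/|a+b|$ values as well. When the singular perturbation parameter is then taken small enough, parameter intervals with relaxation cycles alternate with intervals with mixed-mode cycles. We also show that, among nonnegative parameter values, primary singular canards begin at $(q_c+o(1))|a+b|$, where $q_c\approx1.633$ solves an explicit equation.
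\end{abstract}

\maketitle

\textbf{When the drive to a model neuron is increased, the small oscillations between its spikes are expected to disappear one by one until only spikes remain. We show that, for suitable coefficients in a well known three time scale model, the last small oscillation disappears and comes back any prescribed number of times. Between spikes the trajectory winds around the stable manifold of an equilibrium at an exponentially small distance. The phase of this hidden rotation decides whether the next spike comes at once or after a loop.}

\section{Introduction}

A mixed-mode oscillation (MMO) is a solution in which large excursions, or spikes, are interspersed with small oscillations; see the survey \cite{survey}. Starting from a model of a neuron in the entorhinal cortex, Jalics, Krupa and Rotstein \cite{JKR} derived a three time scale system whose dynamics near the fold is governed, in the singular limit, by
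\begin{equation}\label{lim}
\dot x=x^2-y,\qquad \dot y=x-z,\qquad \dot z=\mu+ax+bz,\qquad -b>a>0 .
\end{equation}
After a spike, trajectories arrive along one \emph{special solution} $\gamma_\mu$ of \eqref{lim}. It is a \emph{singular canard} if it goes on to follow the repelling slow manifold, and a \emph{primary} one if moreover $\dot x>0$ throughout. They found a polynomial primary singular canard at $\mu_0=-a(a+b)/(2b^2)$ and, with numerical support, proposed the following.
\begin{enumerate}
\item[(A)] The polynomial solution is the only singular canard. (They also anticipate secondary canards, so we read this as a claim about primary ones.)
\item[(B)] The first zero of $\dot x$ along $\gamma_\mu$ is always simple (their Conjecture 1).
\item[(C)] The transition from MMOs to spiking takes place in an exponentially short parameter interval, which tends to $\mu_0$ (part of their Conjecture 2).
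\end{enumerate}

We fix $a/|b|\in(0,1/2]$, a range that contains the ratio $0.453$ used in \cite{JKR}, and let $\sigma=|a+b|$ be small. We prove that \eqref{lim} has a primary singular canard for at least $0.17/\sigma$ values of $\mu$, interlaced with values at which (B) fails (Theorem \ref{thm1}). Thus (A) and (B) are false, and no bound independent of $a$ and $b$ can replace uniqueness. For $\mu\ge0$, both pure spikes and primary singular canards begin at $\mu=(q_c+o(1))\sigma$ (Theorem \ref{thm2}), while $\mu_0$ stays fixed as $\sigma\to0$. The alternation of spiking and MMOs persists in the full system when its singular parameter is small enough (Theorem \ref{thm3}), so the transition in (C) cannot be the only one. We make no claim about the dynamics near $\mu_0$, or about the particular values of $a$ and $b$ in \cite{JKR}.

System \eqref{lim} is a case of the singular Hopf normal form \cite{G,GM}, and related three time scale models are analyzed in \cite{KPK,LRV,KaPK}. It is known that many canards coexist near a folded node or a folded saddle-node \cite{W,KW}. Those results concern intersections of two surfaces at a given parameter value. They do not determine the fate of the single orbit $\gamma_\mu$, and we know of no earlier example of a second primary singular canard of \eqref{lim}.

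For small $\sigma$ the special solution passes through a delayed Hopf bifurcation. The rate functions below are instances of the way-in/way-out integrals and buffer points of \cite{N,KW}. Delay that lasts until the focus has become a node is studied in \cite{B}, and it is observed in \cite{KP}, for a symmetric system, that the oscillations may then all be exponentially small. The closest mechanism to ours is the ``flapping'' of analytic invariant manifolds near a planar saddle-node, discovered by Merle, Rapha\"el, Rodnianski and Szeftel \cite{MRRS} and developed by Kristiansen and Szmolyan \cite{KS}. From these works we take the idea of combining information on high Taylor coefficients with a shooting argument. They need a certain limit of these coefficients to be nonzero. Here that role is played by an exact sign property: for $a\le|b|/2$, the stable manifold of the equilibrium of \eqref{lim} is given by a series with positive coefficients.

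Section \ref{model} fixes the notation and lists what we use from \cite{JKR}. In Section \ref{analysis} we estimate the stable manifold, compare $\gamma_\mu$ with it, and deduce the three theorems. Section \ref{disc} describes what remains open.

\section{The model}\label{model}

\subsection{Model equations}

The three time scale system of \cite{JKR} is
\begin{equation}\label{full}
X'=F(X)-Y,\qquad Y'=\eps^2(X-Z),\qquad Z'=\eps(\eps\mu+aX+bZ),
\end{equation}
where $F(X)=X^2+D_1X^3$ and $D_1<0$. Our $\mu$ is their $\bar\mu$. Setting $(X,Y,Z)=(\eps x,\eps^2y,\eps z)$ and multiplying time by $\eps$ gives \eqref{lim} with $x^2$ replaced by $f(x)=x^2+\eps D_1x^3$. We write
\[
\beta=-b,\qquad k=\frac a\beta,\qquad \sigma=\beta-a,\qquad \alpha=\frac{1-k}2,\qquad q=\frac\mu\sigma .
\]
Throughout, $k\in(0,1/2]$ is fixed and $q\ge0$. The only equilibrium has $x=z=q$.

Let $u=\dot x$. Since $\dot u=f'(x)u-x+z$, the triple $(x,u,\dot u)$ is a global coordinate system, and
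\begin{equation}\label{third}
\ddot u=(f'-\beta)\dot u-(1-\beta f'-f''u)u+\sigma(q-x).
\end{equation}
Until Section \ref{persist} we take $\eps=0$, so that $f'=2x$ and $f''=2$.

\subsection{The special solution and its possible fates}

We use two results from Sections III\,C, E and F of \cite{JKR}. The second is needed only for Theorem \ref{thm3}.
\begin{enumerate}
\item[(J1)] The special solution $\gamma_\mu$ is the unique branch of a one dimensional center manifold at infinity. On it, $rx$ and $rz$ are smooth functions of $r=y^{-1/2}$ near $r=0$, with $rx=-1+O(r^2)$ and $\dot r=\alpha r^2+O(r^3)$. In particular $\gamma_\mu$ depends continuously on $\mu$, and $(x,u,\dot u)\to(-\infty,\alpha,0)$ as $t\to-\infty$.
\item[(J2)] Compact pieces of the curve $\{Y=F(X),\ Z=kX,\ X<0\}$ perturb to an exponentially attracting slow manifold $S_{1D,\eps}$ of \eqref{full}. As $\eps\to0$, its forward continuation and the orbits attracted to it converge to $\gamma_\mu$ on compact time intervals in the rescaled variables, locally uniformly in $\mu$.
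\end{enumerate}

The open set
\[
K=\{x>2,\ y<x^2/2,\ z>0\}
\]
is forward invariant. Indeed $\dot x\ge x^2/2$ and $(y-x^2/2)\dot{}\le x-x^3/2<0$ on its closure, and $\dot z>0$ where $z=0$. Solutions in $K$ blow up, which corresponds to a spike. We say that $\gamma_\mu$
\begin{itemize}
\item is a \emph{pure spike} if $u>0$ throughout and it enters $K$;
\item is a \emph{one-loop spike} if $u$ has exactly two zeros, both simple, and it enters $K$;
\item has a \emph{tangency} if $u$ has a first zero and $\dot u=0$ there;
\item is a \emph{primary singular canard} if it exists for all $t$, $u>0$ throughout, and $x\to\infty$, $y/x^2\to1$, $z=O(x)$ as $t\to\infty$.
\end{itemize}
In the last case the orbit approaches the repelling line of equilibria in the chart $(rx,r,rz)$. It therefore lies on the center manifold called $M^r_{2D}$ in \cite{JKR}, as their definition requires.

\begin{lem}\label{fates}
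A solution with $u>0$ from some time on either converges to the equilibrium, or enters $K$, or exists for all later times with $x\to\infty$, $x=O(t)$, $y/x^2\to1$ and $z=O(x)$.
\end{lem}
{\bf Proof.} If $x$ is bounded, then $x$ and $z$ converge, $u$ is integrable, and $|\dot u|\le C(1+u)$. Hence $u\to0$ and the solution converges to the equilibrium.

Let $x\to\infty$. Once $x>0$, the variable $z$ can cross zero only upwards. If it stayed nonpositive, $y$ would increase, so $u\le x^2+C$ and $\int x\,dt=\int x\,dx/u=\infty$. This is incompatible with $\dot z\ge ax$. So eventually $z>0$. If the solution avoids $K$, then eventually $x^2/2\le y<x^2$ and $\dot y\le\sqrt{2y}$. It then exists for all time and $x=O(t)$. Also $z=O(x)$, because $x$ increases. Finally $\tilde x=x/\sqrt y$ stays in $(1,\sqrt2\,]$ and satisfies $\dot{\tilde x}=\sqrt y\,(\tilde x^2-1+O(1/y))$, which forces $\tilde x\to1$.\qed

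\section{Analysis of the transitions}\label{analysis}

\subsection{Rate functions and outline of the argument}

For small $\sigma$, equation \eqref{third} has solutions that drift with speed $u\approx\sigma(q-x)$. Deviations from the drift are governed by the roots of $\lambda^2-2x\lambda+1$. Their real parts and frequency are
\[
\Lambda_\pm(x)=x\pm\sqrt{(x^2-1)_+},\qquad \omega(x)=\sqrt{(1-x^2)_+}.
\]
For $x<q$ define
\[
\Phi(x)=\int_{-\infty}^x\frac{\Lambda_+(\xi)}{q-\xi}\,d\xi,\qquad
\Psi(x)=\Phi(-1)+\int_{-1}^x\frac{\Lambda_-(\xi)}{q-\xi}\,d\xi .
\]
Both decrease for $x<0$ and increase for $x>0$, and they agree for $|x|\le1$. Moreover $\Phi(-\infty)=0$ and $\Psi(-\infty)=+\infty$.

Let $q>1$. Since $\Lambda_+(\xi)$ has the sign of $\xi$, the quantity $q\Phi(1)$ is strictly decreasing in $q$. It runs from $+\infty$ to $-\infty$, so it has exactly one zero, which we call $q_c$. Put
\[
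\ell=\ell(q)=q-\sqrt{q^2-1}
\]
and substitute $\xi=(\lambda+\lambda^{-1})/2$, where $\lambda$ goes from $0$ to $-1$ and then along the upper unit semicircle to $1$. We have
\[
\frac{\lambda\,d\xi}{q-\xi}=-\Big(1+\frac{\ell}{\lambda-\ell}+\frac{\ell^{-1}}{\lambda-\ell^{-1}}\Big)d\lambda .
\]
The real and imaginary parts of the integral give
\begin{equation}\label{closed}
\Phi(1)=-1-\ell\log\frac{1-\ell}{\ell}-\frac{\log(1-\ell)}{\ell},\qquad
\int_{-1}^1\frac{\omega(\xi)}{q-\xi}\,d\xi=\pi\ell .
\end{equation}
The first formula shows that $0.341<\ell(q_c)<0.343$ and $q_c\approx1.633$.

We will show that $\gamma_\mu$ follows the stable manifold of the equilibrium at a distance of about $e^{\Phi(x)/\sigma}$. For $q>q_c$ this distance is still exponentially small when the rotation ends at $x=1$. By then the deviation has turned through an angle of about $\pi\ell(q)/\sigma$, and its final direction determines the fate of $\gamma_\mu$.

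All estimates refer to $\sigma\to0$. They are uniform for $q$ in any compact subset of $[0,\infty)$ on which the stated hypotheses hold. We write
\[
g\preceq\varphi\qquad\text{if}\qquad |g|\le\exp\big((\varphi+o(1))/\sigma\big).
\]
Powers of $\sigma$ do not affect this relation.

\subsection{Deviation from a slow graph}

Given a function $U(x)$, put $v=u-U(x)$ and $d=(v,\dot v)$ along a solution. Substituting $\dot u=\dot v+U'u$ into $\ddot v=\ddot u-U'\dot u-U''u^2$ gives the exact equation
\begin{equation}\label{dev}
\ddot v=P\dot v-Qv+R[U],
\end{equation}
where
\begin{align*}
P&=2x-\beta-U',\qquad Q=1-2\beta x-PU'-(2-U'')(u+U),\\
R[U]&=(2x-\beta)UU'-(1-2\beta x-2U)U+\sigma(q-x)-U(UU')' .
\end{align*}
Here $R[U]$ is the error with which solutions of $\dot x=U(x)$ satisfy \eqref{third}. It vanishes if $u=U(x)$ is the graph of an orbit.

We call $U$ \emph{slow} on a compact interval $I$ if $U=\sigma(q-x)+O(\sigma^2)$ in $C^2(I)$. In that case
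\begin{equation}\label{PQ}
P=2x+O(\sigma),\qquad Q=1-2u+O(\sigma)(1+|u|).
\end{equation}
The next lemma is the classical method of frozen coefficients; compare \cite{C}.

\begin{lem}\label{frozen}
Let $U$ be slow on $I$ and let $\eta>0$. There are $\delta_0,C>0$ with the following property for small $\sigma$. Suppose an orbit has $x\in I$ and $|v|\le\delta_0$ for $t_0\le t\le t_1$. Let $w\not\equiv0$ solve $\ddot w=P\dot w-Qw$ along this orbit, and write $\dot w+iw=Ae^{i\theta}$ with $A>0$. Then
\[
C^{-1}e^{\int_{t_0}^{t_1}(\Lambda_--\eta)dt}\le\frac{A(t_1)}{A(t_0)}\le Ce^{\int_{t_0}^{t_1}(\Lambda_++\eta)dt},
\]
\[
\Big|\theta(t_1)-\theta(t_0)-\int_{t_0}^{t_1}\omega\,dt\Big|\le C+\eta(t_1-t_0).
\]
\end{lem}
{\bf Proof.} Consider first $\ddot w=2x\dot w-w$ with $x\in I$ constant. Its time $T$ map has norm at most $C_I(1+T)e^{T\Lambda_+}$, and the inverse has norm at most $C_I(1+T)e^{-T\Lambda_-}$. The angle crosses multiples of $\pi$ only upwards. It does so at intervals $\pi/\omega$, or at most once if $\omega=0$. Its increment is thus within $2\pi$ of $\omega T$. Choose $T$ with $\log(C_I(1+T))+2\pi<\eta T/2$. For small $\delta_0$ and $\sigma$, the true coefficients are as close as we wish to frozen ones on every time interval of length $T$, by \eqref{PQ} and $\dot x=U+v$. The estimates hold on such intervals without the constant $C$, and we concatenate them.\qed

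Suppose in addition that $\max I<q$ and $|v|\le\sigma^2$. Then $dt=(1+O(\sigma))\,dx/(\sigma(q-x))$. As $\eta$ is arbitrary, the propagator $\Pi(x'',x')$ of the homogeneous equation from $x'$ to $x''\ge x'$ satisfies
\begin{equation}\label{propag}
\Pi(x'',x')\preceq\Phi(x'')-\Phi(x'),\qquad \Pi(x'',x')^{-1}\preceq\Psi(x')-\Psi(x'').
\end{equation}

\subsection{The stable manifold of the equilibrium}

Equation \eqref{third} can be written as $(\partial_t+\beta)(\ddot x-\partial_t(x^2)+x)=\mu+ax$. We look for solutions
\[
x=q-B(\zeta),\qquad B(\zeta)=\sum_{n\ge1}c_n\zeta^n,\qquad c_1=1,\qquad \dot\zeta=-\kappa\zeta .
\]
The linear terms give $(\beta-\kappa)(\kappa^2+2q\kappa+1)=a$. The left side has derivative $-1+O(\beta)$ on $[0,\beta]$ and vanishes at $\kappa=\beta$. At $\kappa=\beta/2$ it is at least $a+\beta^3/8$, because $k\le1/2$. So there is a unique root in $[0,\beta]$, and
\[
\kappa=\sigma+O(\sigma^2),\qquad 2\kappa-\beta\ge\beta^3/8 .
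\]
For $n\ge2$ we obtain
\begin{equation}\label{rec}
c_n=m_n\sum_{i+j=n}c_ic_j,\qquad m_n=\frac{s}{s^2+2qs+1+a/(s-\beta)}\bigg|_{s=n\kappa}.
\end{equation}
Since $2\kappa>\beta$, \emph{all the $c_n$ are positive}.

For $s>0$ let
\[
\xi(s)=-\tfrac12(s+s^{-1}),\qquad \rho(s)=q-\xi(s),\qquad H(s)=\int_0^s\log\frac{\rho(s)}{\rho(r)}\,dr .
\]
Then $H(0+)=0$ and $dH=-s\,d\xi/(q-\xi)$. The number $-s$ equals $\Lambda_+(\xi(s))$ for $s\le1$ and $\Lambda_-(\xi(s))$ for $s\ge1$. Therefore
\begin{equation}\label{H}
H(s)=\Phi(\xi(s))\quad(s\le1),\qquad H(s)=\Psi(\xi(s))\quad(s\ge1).
\end{equation}

To the left of $x=-1$ we truncate the series near its least term, a standard device in the theory of canards \cite{CRSS}. For $0<s<1$ let $B_s$ be the sum of the terms with $n\le\lfloor s/\kappa\rfloor$, and let $B_1=B$. Define $U_s$ parametrically by $x=q-B_s(\zeta)$, $U_s=\kappa\zeta B_s'(\zeta)$.

\begin{prop}\label{stable}
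\begin{enumerate}
\item[(a)] For $0<s\le1$, the function $U_s$ is slow on compact subintervals of $(\xi(s),q+\frac12]$. There $R[U_s]\preceq\Phi(\xi(s))$, and $R[U_1]=0$. For $s<s'\le1$ we have $U_{s'}-U_s\preceq\Phi(\xi(s))$ in $C^1$ on compact subintervals of $(\xi(s'),q+\frac12]$.
\item[(b)] The graph $W=U_1$ of the stable manifold extends to all $x<q$, and $W$ has the sign of $q-x$.
\item[(c)] Let $\hat x<-1$ and $\Psi(\hat x)>0$. Along no sequence $\sigma\to0$ does $W\le(1+o(1))\sigma(q-x)$ hold on all of $[\hat x,-\frac12]$.
\end{enumerate}
\end{prop}
{\bf Proof.} (a) Fix $0<\tau<1$ and $0<s_0<s$. Let $\hat\rho$ equal $\tau\rho$ on $[s_0,1]$, and extend it continuously by constants on both sides. It is nonincreasing and $\hat\rho\le\tau\rho$. Hence the weights $w_n=\prod_{j=1}^n\hat\rho(j\kappa)$ satisfy $w_{i+j}\le w_iw_j$. By \eqref{rec}, $2m_n\le1/\rho(n\kappa)\le1$. Separating the terms with $i=1$ or $j=1$, we find that $S_N=\sum_{n=2}^Nc_nw_n$ obeys
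\[
S_N\le m_2w_2+\tau S_{N-1}+S_{N-1}^2 .
\]
As $m_2w_2=O(\sigma)$, induction gives $S_N\le2m_2w_2/(1-\tau)=O(\sigma)$ for all $N$.

Let $|\zeta|\le\tau\rho(s)$ be complex, and put $e_n=|\zeta|^n/w_n$, $e_0=1$, $M=\lfloor s/\kappa\rfloor$. The sequence $e_n$ is nonincreasing for $n\le M$, and for all $n$ if $s=1$. So $B_s=\zeta+O(\sigma)$ on this disc. Taking $\tau$ close to $1$ and using Cauchy estimates, we see that $U_s$ is slow, and that $U_1$ is the graph of true solutions.

For $s<1$, the error $R[U_s]$ is a sum of the terms $c_ic_j\zeta^{i+j}$ with $i,j\le M<i+j$, multiplied by uniformly bounded factors. For these indices $e_ie_j\le e_ie_{M-i}\le e_M$. Thus $R[U_s]=O(e_M)$. Likewise $B_{s'}-B_s=O(e_M)$ for $|\zeta|\le\tau\rho(s')$, and Cauchy estimates transfer this bound to $U_{s'}-U_s$. Finally
\[
\kappa\log e_M\le\int_0^s\log\frac{\rho(s)}{\rho(\max(r,s_0))}\,dr+o(1).
\]
Since $s_0$ is arbitrary, \eqref{H} completes the proof of (a).

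(b) The function $B$ is increasing for $\zeta>0$. Suppose it stayed bounded up to its radius of convergence, which would then be finite. Then $y$ and $z$, which solve linear equations driven by $x$, would stay bounded too. The solution would continue analytically, contradicting Pringsheim's theorem on power series with positive coefficients. So $x$ takes all values below $q$. The sign of $W$ is that of $\zeta$.

(c) From \eqref{rec},
\[
2m_n\rho(n\kappa)\ge\frac{n\kappa-\beta}{n\kappa-\beta+a}.
\]
This is at least $c\beta^2$ for $n=2$, with $c>0$ constant. It is at least $(n-2)/(n-1)$ for $n\ge3$, since $a\le\beta/2<\kappa$. Using $c_2=m_2$ and $c_n\ge2m_nc_{n-1}$ for $n\ge3$, we get
\begin{equation}\label{lowc}
c_n\ge\frac{c\beta^2}{2n}\prod_{j=2}^n\rho(j\kappa)^{-1}.
\end{equation}
Suppose the inequality in (c) holds, and write $\hat x=\xi(s)$ with $s>1$. We have $d\log\zeta/dx=-\kappa/W$, and $\zeta=q+\frac12+o(1)$ at $x=-\frac12$. Hence $\zeta\ge(1-o(1))\rho(s)$ at $\hat x$. With $n=\lfloor s/\kappa\rfloor$, positivity and \eqref{lowc} give
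\[
q-\hat x=B(\zeta)\ge c_n\zeta^n\ge\exp\big((H(s)-o(1))/\sigma\big).
\]
This is impossible, because $H(s)=\Psi(\hat x)>0$.\qed

\subsection{Tracking the special solution}

\begin{prop}\label{track}
Let $-1<x_1<q$ and $\Phi(x_1)<0$. For small $\sigma$, the solution $\gamma_\mu$ reaches $x=x_1$ as a graph $u=V(x)>0$. The function $V$ is slow on compact subintervals of $(-\infty,x_1]$. On compact subintervals of $(-1,x_1]$, the difference $h=V-W$ satisfies $(h,h')\preceq\Phi(x)$.
\end{prop}
{\bf Proof.} \emph{Step 1: a trapping region.} With $p=u+\dot u$, equation \eqref{third} becomes
\begin{equation}\label{up}
\dot u=p-u,\qquad \dot p=(f'-\beta+1)p+\big(\beta-2-(1-\beta)f'+f''u\big)u+\sigma(q-x).
\end{equation}
For $x\le-2$ and $\beta\le\frac12$ we have $\beta-2-(1-\beta)f'>0$. Fix $\bar u\in(\alpha,\frac12)$ and let $0\le u\le\bar u$. Then $\dot p>0$ at $p=0$. At $p=\bar u$,
\[
\dot p\le-\bar u(1-2\bar u)+\mu+2\beta x(\bar u-\alpha)<0
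\]
for small $\sigma$. So the square $0<u,p<\bar u$ is forward invariant while $x\le-2$. By (J1) it contains $\gamma_\mu$, which by Lemma \ref{fates} reaches $x=-2$.

\emph{Step 2: at any fixed level $x=\hat x\le-2$ we have $(u,\dot u)\to0$.} Place this level at $t=0$. Any sequence $\sigma\to0$ has a subsequence along which $\gamma_\mu$ converges, locally uniformly for $t\le0$, to a solution of
\begin{equation}\label{layer}
\dot x=u,\qquad \dot u=2xu-(x-z),\qquad z=\text{const},
\end{equation}
with $0\le u\le\bar u$ and $|\dot u|\le\bar u$. If $x\to-\infty$ in backward time, the second equation gives $u\to\frac12>\bar u$, which is impossible. So the solution is bounded and tends in backward time to the equilibrium $(z,0)$, with $z\le\hat x<0$. This equilibrium is a sink, so the solution is constant.

\emph{Step 3: exponential closeness.} Take any $x_0<-2$ with $\Phi(x_0)>\Phi(x_1)$, and any $s<1$ with $\xi(s)<x_0-1$. Use \eqref{dev} with $U=U_s$ on $[x_0-1,x_0]$, where $\Lambda_+$ is negative. By Step 2, $d=o(1)$ at the left end. Lemma \ref{frozen} and variation of constants give
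\[
|d(t)|\le o(1)e^{-ct}+e^{-c/\sigma}
\]
for some $c>0$. In time $t$, therefore, $x$ advances by at most $o(1)+O(\sigma t)$. Reaching $x_0$ takes a time at least of order $1/\sigma$. After decreasing $c$, we have $d\preceq-c$ at $x_0$ and $\Phi(\xi(s))\le-c$. Put $\eta=-c-\Phi(x_0)$. Then $0<\eta<|\Phi(x_0)|$, and $\Phi+\eta\le-c$ on $[x_0,x_1]$.

\emph{Step 4: changing the truncation.} By uniform continuity of $\Phi$, we can cut $[x_0,x_1]$ into consecutive intervals $I_1,\dots,I_n$ and choose $s<s_1<\dots<s_n=1$, all independent of $\sigma$, so that
\[
\xi(s_i)<\min I_i\quad(i\le n),\qquad \Phi(\xi(s_i))\le\Phi+\eta\ \text{ on }I_i\quad(i<n).
\]
The interval $I_n$ can begin as close to $-1$ as we like. On $I_i$ use \eqref{dev} with $U=U_{s_i}$. By Proposition \ref{stable}(a), the forcing term and the jumps of $d$ at the changes of $U$ are $\preceq\Phi+\eta$. As long as $|v|\le\sigma^2$, variation of constants and \eqref{propag} give $d\preceq\Phi+\eta$. This is exponentially small, so $|v|\le\sigma^2$ persists up to $x_1$.

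In particular $u$ is positive and of order $\sigma$. By \eqref{dev}, $\ddot v$ is exponentially small too. Since $d/dt=V\,d/dx$, the function $V$ is slow on $[x_0,x_1]$. Taking $x_0$ arbitrarily negative makes $\eta$ arbitrarily small.\qed

\subsection{Size and phase of the separation}

We now reverse the roles of the two orbits. We follow the stable manifold and use \eqref{dev} with $U=V$. Then $R=0$ and $d=-(h,Wh')$. The second estimate in \eqref{propag}, with the same continuation argument as in Step 4, gives the following for $\eta\ge0$ and $\hat x<-1$:
\begin{equation}\label{back}
\begin{gathered}
\text{if }(h,h')(-\tfrac12)\preceq\Phi(-\tfrac12)-\eta\ \text{ and }\ \Psi(\hat x)<\eta,\\
\text{then }(h,h')\preceq\Psi-\eta\ \text{ on }[\hat x,-\tfrac12].
\end{gathered}
\end{equation}

\begin{prop}\label{size}
At $x=-\frac12$ we have $|h|+|h'|\ge\exp\big((\Phi(-\frac12)-o(1))/\sigma\big)$.
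\end{prop}
{\bf Proof.} Otherwise the first hypothesis of \eqref{back} holds with some $\eta>0$, along a sequence $\sigma\to0$ on which $q$ converges. Choose $\hat x<-1$ with $\Psi(\hat x)=\eta/2$ for the limiting $q$. Then $W-V$ is exponentially small on $[\hat x,-\frac12]$, contradicting Proposition \ref{stable}(c).\qed

From here to the end of Section \ref{count}, fix $q_c<q_1<q_2$. Fix also $x_1\in(1,q_1)$ so close to $1$ that $\Phi(x_1)<0$ for all $q\in[q_1,q_2]$.

\begin{prop}\label{phase}
For small $\sigma$ and $q\in[q_1,q_2]$, the complex number $(Vh'+ih)(x_1)$ is nonzero. It has a continuous argument
\[
\Theta(q)=\frac{\pi\ell(q)+o(1)}\sigma .
\]
\end{prop}
{\bf Proof.} Choose $\hat x<x_-<-1$ with $\Psi(\hat x)>0>\Psi(x_-)$ for all $q\in[q_1,q_2]$. By Proposition \ref{track} and \eqref{back} with $\eta=0$, the function $h$ is exponentially small on $[x_-,x_1]$.

We claim that, at $x_-$, the vector $d=-(h,Wh')$ avoids the closed ray $\{v=0,\ \dot v\ge0\}$. In the reversed time $\tau=-t$, the quantities $E_1=-v$ and $E_2=\dot v+v$ satisfy
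\[
\frac{dE_1}{d\tau}=E_1+E_2,\qquad \frac{dE_2}{d\tau}=(-P-1-Q)E_1-(P+1)E_2 .
\]
On $[\hat x,x_-]$ we have $u=W>0$, so $-P-1-Q>0$ by \eqref{PQ}. The quadrant $E_1,E_2\ge0$ is therefore invariant. If $d$ lay on the ray, we would get $W\le V$ on $[\hat x,x_-]$. Together with the smallness of $h$ on $[x_-,-\frac12]$, this contradicts Proposition \ref{stable}(c).

Hence $\dot v+iv$ has, at $x_-$, an argument in $(0,2\pi)$ that is continuous in $q$. It stays nonzero because \eqref{dev} is homogeneous. By Lemma \ref{frozen} and \eqref{closed}, its argument increases by $(\pi\ell+o(1))/\sigma$ between $x_-$ and $x_1$. Passing from $-(Wh'+ih)$ to $Vh'+ih$ changes the argument by a bounded continuous function of $q$.\qed

For these $q$ the equilibrium has the eigenvalue $-\kappa$ and two eigenvalues close to $\Lambda_\pm(q)>0$. Its stable manifold is thus the curve already constructed. By Proposition \ref{phase}, $\gamma_\mu$ does not lie on it and so does not converge to the equilibrium.

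\subsection{Crossing the graph of the stable manifold}

From now on $v=u-W(x)$.

\begin{prop}\label{cross}
Let $\sigma$ be small and $q\in[q_1,q_2]$. Suppose that at some moment a solution has $x_1\le x<q$ and $v=0$.
\begin{enumerate}
\item[(a)] If $\dot v>0$, then $u$ stays positive and the solution enters $K$.
\item[(b)] If $\dot v<0$, then $u$ has a next zero, and this zero is simple.
\item[(c)] If $-\sigma\le\dot v<0$, then $u$ has exactly two later zeros, both simple, and the solution enters $K$.
\end{enumerate}
\end{prop}
{\bf Proof.} Let $\delta=(x_1-1)/4$. Equation \eqref{dev} reads
\[
\dot v=v+(\dot v-v),\qquad \frac d{dt}(\dot v-v)=(P-1-Q)v+(P-1)(\dot v-v).
\]
By \eqref{PQ}, $P-1-Q>0$ when $x_1-2\delta\le x\le q$ and $u\ge-\delta$. While these conditions hold, $v$ and $\dot v-v$ have the initial sign of $\dot v$, and $|v|$ grows at least exponentially.

(a) Here $u\ge v>0$, so $x$ reaches $q$. At that moment $u=v$ and $\dot u=\dot v+W'u>u/2$. The region
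\[
x\ge q,\qquad u>(x-q)/2,\qquad \dot u>u/2
\]
is forward invariant. Indeed, on $\dot u=u/2$ equation \eqref{third} gives
\[
\ddot u-\dot u/2\ge\big(q-\tfrac54-\tfrac\beta2-2\sigma\big)u>0,
\]
since $q>q_c>\frac32$. So $x$ grows at least exponentially, and the solution enters $K$ by Lemma \ref{fates}.

(b) While $u\ge0$ we have $0<|v|\le W(x)$, and hence $x<q$. As $|v|$ grows exponentially, $u$ must vanish. There $\dot u=\dot v<0$.

(c) After this zero, $\dot v<v\le u$, so $\dot u=\dot v+W'u\le u/2$. Thus $u$ decreases to $-\delta$ while $x$ decreases by at most $2\delta$. Initially $z=x+O(\sigma)$, and $\dot z=\sigma(q-z)+a(x-z)$. The solution therefore arrives in the compact set
\[
u=-\delta,\qquad x,z\in[1+2\delta,\ q_2+1].
\]
By compactness and continuous dependence, it is enough to show that every solution of \eqref{layer} starting in this set has one zero of $u$, which is simple, and then enters $K$.

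While $x\ge z$ we have $\dot u<0$, so $x$ falls below $z$. After that, as long as $u=x^2-y<0$, the variable $y$ decreases at a rate bounded away from zero. So $u$ vanishes at some $x<z$, where $\dot u=z-x>0$. It cannot vanish again while $x<z$. The equilibrium $(z,0)$ is a source, so the solution reaches $x=z$ with $u>0$. The region $x\ge z$, $u>x-z$ is forward invariant, since $\dot u-u=2(x-1)u>0$ on $u=x-z>0$. So $x$ grows at least exponentially. As in Lemma \ref{fates}, avoiding $K$ would force $x=O(t)$.\qed

\subsection{A lower bound for the number of primary canards}\label{count}

\begin{thm}\label{thm1}
Fix $k\in(0,\frac12]$ and $q_c<q_1<q_2$. For small $\sigma$ there are parameter values
\[
\sigma q_1<\mu_1^M<\mu_1^C<\mu_1^S<\mu_1^T<\mu_2^M<\dots<\mu_N^T<\sigma q_2,
\]
with
\[
N\ge\frac{\ell(q_1)-\ell(q_2)-o(1)}{2\sigma},
\]
such that $\gamma_\mu$ is a one-loop spike for $\mu$ near $\mu_j^M$, is a primary singular canard at $\mu_j^C$, is a pure spike for $\mu$ near $\mu_j^S$, and has a tangency at $\mu_j^T$. No tangency occurs in $[\mu_j^M,\mu_j^S]$. For suitable $q_1,q_2$ and all sufficiently small $\sigma$, one has $N\ge0.17/\sigma$.
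\end{thm}
{\bf Proof.} Let $\mathcal S$ be the set of $q\in[q_1,q_2]$ for which $\gamma_\mu$ is a pure spike. Let $\mathcal Z$ be the set for which $u$ has a simple first zero. These sets are disjoint. They are open, because $u>0$ up to $x=x_1$ for all $q$. By Lemma \ref{fates}, outside $\mathcal S\cup\mathcal Z$ there is either a primary singular canard or a tangency. For such $q$, the function $v$ does not vanish while $x$ increases through $[x_1,q)$. Indeed, a simple zero is excluded by Proposition \ref{cross}, and a double zero would put $\gamma_\mu$ on the stable manifold.

A primary singular canard reaches $x=q$ with $v=u>0$. So it has $h(x_1)>0$. At a tangency $0\le\ddot u=\sigma(q-x)$, and $x\ne q$ because the orbit is not the equilibrium. There $v=-W<0$, so $h(x_1)<0$.

For each integer $m$ with $\Theta(q_2)<m\pi<\Theta(q_1)$, let $p_m$ be the least $q$ with $\Theta(q)=m\pi$. For consecutive such integers $p_m<p_{m-1}$. Let $p_m'$ be the last point before $p_{m-1}$ at which $\Theta=m\pi$. Proposition \ref{cross}, applied at $x_1$, shows that $\gamma_\mu$ is a pure spike when $\Theta$ is an even multiple of $\pi$, and a one-loop spike when it is an odd multiple. Both properties are open.

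Thus one end of $[p_m',p_{m-1}]$ lies in $\mathcal S$ and the other in $\mathcal Z$, so some interior point lies in neither. In the interior $(m-1)\pi<\Theta<m\pi$. If $m$ is odd, then $h(x_1)>0$ there. The point gives a canard, the interval contains no tangency, and we take $\sigma[p_m',p_{m-1}]$ as one of the intervals $[\mu_j^M,\mu_j^S]$. If $m$ is even, then $h(x_1)<0$ and the point gives a tangency.

The bound on $N$ follows from Proposition \ref{phase}. The last statement holds because $\ell(q_c)>0.34$ and $\ell(q)\to0$ as $q\to\infty$.\qed

\subsection{Sharpness of the threshold}

\begin{thm}\label{thm2}
Fix $k\in(0,\frac12]$ and $0<\bar q<q_c$. For small $\sigma$ and $0\le\mu\le\bar q\sigma$, the solution $\gamma_\mu$ is neither a pure spike nor a primary singular canard. Consequently, for each of these two behaviors, the infimum of the values $\mu\ge0$ at which it occurs is $(q_c+o(1))\sigma$.
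\end{thm}
{\bf Proof.} Suppose that $u>0$ throughout and $x\to\infty$, along a sequence with $\sigma\to0$ and $q\to q_0<q_c$. Use \eqref{dev} along $\gamma_\mu$ with $U=W$, starting at $x=-\frac12$. There $d$ is exponentially small and nonzero, by Propositions \ref{track} and \ref{size}. Fix any $x_2$ with $0<x_2<\min(1,q_0+\frac12)$.

The frequency $\omega$ is bounded below near $[-\frac12,x_2]$. Start at any moment with $x\le x_2$ and $|d|\le\sqrt\sigma$. By Lemma \ref{frozen}, the vector $d$ makes a full turn within a bounded time. Meanwhile $|d|$ changes by a bounded factor and $x$ changes by $o(1)$. At some point of this turn $v=-|d|$, so $u>0$ implies
\begin{equation}\label{turn}
|d|<W(x)=O(\sigma).
\end{equation}
It follows that $|d|$ never reaches $\sqrt\sigma$ while $x\le x_2$. Starting the turn at $x=x_2$, we also see from \eqref{turn} that $x_2<q$. If $q_0<1$, the choice $x_2>q_0$ is a contradiction.

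Let $1\le q_0<q_c$, and evaluate $\Phi$ at $q_0$. It is positive just below $x=1$. So we can choose $0<x'<x''<x_2<1$ with $\Phi(x')<0<\Phi(x'')$. By Proposition \ref{track}, $|d|<\sigma^2$ up to $x'$. If this persisted up to $x''$, then Proposition \ref{size} and \eqref{propag} would give $|d|\ge\exp((\Phi(x'')-o(1))/\sigma)$ there, which is absurd. Hence $|d|=\sigma^2$ somewhere in $[x',x'']$. From then on $\Lambda_-\ge x'>0$. By Lemma \ref{frozen}, $|d|$ reaches $\sqrt\sigma$ in time $O(\log(1/\sigma))$, during which $x$ advances by $o(1)$. This happens before $x=x_2$, again a contradiction.

The last statement follows from Theorem \ref{thm1} with $q_1$ and $q_2$ close to $q_c$.\qed

\subsection{Persistence for $\eps>0$}\label{persist}

Fix a small $X_0\in(0,1/(4|D_1|)]$. A periodic orbit of \eqref{full} has \emph{type} $1^n$ if it makes one relaxation loop per period and $X$ has exactly $n$ maxima and $n$ minima during the passage of the fold from $X=-X_0$ to $X=X_0$. As in \cite{JKR}, a \emph{primary $S_{1D}$ canard} is an orbit that leads from $S_{1D,\eps}$ to the repelling slow manifold $S_{r,\eps}$ with $X'>0$. Both manifolds are chosen to depend continuously on $\mu$.

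\begin{thm}\label{thm3}
Fix $k$ and a small $\sigma$ as in Theorem \ref{thm1}, and fix $D_1<0$. For all sufficiently small $\eps>0$ and each $j\le N$, system \eqref{full} has
\begin{enumerate}
\item[(a)] a periodic orbit of type $1^1$ for $\mu$ near $\mu_j^M$, and one of type $1^0$ for $\mu$ near $\mu_j^S$, the neighborhoods being independent of $\eps$;
\item[(b)] a primary $S_{1D}$ canard for some $\mu\in(\mu_j^M,\mu_j^S)$.
\end{enumerate}
\end{thm}
{\bf Proof.} (a) Take a small closed disc $\Delta$ in the plane $x=-2$, centered at the first crossing of the special solution for $\mu_j^M$ or $\mu_j^S$. For nearby $\mu$ and small $\eps$, every orbit from $\Delta$ enters $K$ in bounded time, after two simple zeros of $u$ or none, respectively. In $K$ we have $\dot x\ge x^2/4$ while $X\le X_0$, and the verification of invariance still applies. The orbit therefore reaches $X=X_0$ monotonically. On the way $y$ and $z$ change by $O(\log(1/\eps))$, so $Y,Z=o(1)$ on arrival.

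With $\hat Y=Y-\eps Z/\beta$, system \eqref{full} gives
\[
X'=F(X)-\hat Y-\eps Z/\beta,\qquad \hat Y'=\eps^2\big((1-k)X-\eps\mu/\beta\big),
\]
and $Z$ is bounded as long as $X$ is. Outside any fixed neighborhood of the cubic, $X'$ is bounded away from zero and has the sign of $F(X)-\hat Y$. Away from $X=0$, the derivative $\hat Y'$ has the sign of $X$ and is of order $\eps^2$. So, as for the van der Pol oscillator, the orbit jumps to the right branch, climbs to the upper fold, jumps to the left branch and descends it, up to errors $o(1)$. The descent takes a time of order $\eps^{-2}$, while $Z$ relaxes at rate $\eps\beta$. Hence $Z-kX$ becomes $o(1)$, and (J2) applies.

At $X=-X_0$ the orbit is exponentially close to $S_{1D,\eps}$. There $u=(1-k)X/F'(X)+o(1)>0$ and $\dot u=o(1)$. For $x\le-2$ we have $f'\le2x$ and $f''\ge2$, so \eqref{up} preserves $u,p>0$. The orbit thus increases to $x=-2$, and by (J2) it crosses this plane transversally inside $\Delta$. The return map of $\Delta$ is continuous, and Brouwer's theorem gives the periodic orbit.

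(b) Let $\mu\in[\mu_j^M,\mu_j^S]$. Along $\gamma_\mu$, either $u$ has a simple first zero or $u>0$ until $x=q+1$. By compactness and (J2), the continuation of $S_{1D,\eps}$ satisfies the same alternative for small $\eps$. By \eqref{third}, a degenerate first zero requires $x\le q$. So every first zero of $u$ is simple. Moreover, the continuation cannot increase forever while staying bounded, since it would then converge to $x=q$, as in Lemma \ref{fates}.

Consider the values of $\mu$ for which the continuation has $u>0$ up to and including $X=X_0$. They form a relatively open set that contains $\mu_j^S$ and not $\mu_j^M$. Let $(\mu_e,\mu_j^S]$ be its component at $\mu_j^S$. At $\mu_e$, the facts just noted force a simple first zero of $u$ exactly at $X=X_0$. So the arrival value of $Y$ tends to $F(X_0)$ as $\mu\downarrow\mu_e$. At $\mu_j^S$ it is $o(1)$.

While $u\ge0$ we have $\frac d{dt}(z-kx)\le\mu-\beta(z-kx)$. Hence $-X_0\le Z\le kX_0+o(1)$ on arrival. For such $Z$, Fenichel theory \cite{F} gives the trace of $S_{r,\eps}$ in the plane $X=X_0$ as
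\[
Y=F(X_0)-\eps^2\frac{X_0-Z}{F'(X_0)}+O(\eps^3)<F(X_0).
\]
The arrival point moves continuously from one side of this curve to the other, so it lies on the curve for some $\mu$.\qed

\section{Discussion}\label{disc}

The hypothesis $-b>a>0$ of \cite{JKR} does not imply a unique primary canard, a simple first zero of $\dot x$, or a number of small oscillations that is monotone in $\mu$. Two ways of changing that number are distinguished in \cite{JKR}: passage through a canard and collapse of a small loop. Theorem \ref{thm1} shows that primary singular canards and degenerate first zeros both occur, in alternation, at least $0.17/|a+b|$ times. The pure spikes found here do rotate. They make about $\ell(q)/(2\sigma)$ turns around the stable manifold, with an amplitude too small to reverse a drift of order $\sigma$.

Three questions are left open. The threshold $q_c$ is sharp, but we have only a lower bound for the number of canards, and we do not know whether $\ell(q_c)/(2\sigma)$ is the true asymptotic count. The condition $k\le\frac12$ makes the coefficients \eqref{rec} positive, and for larger $k$ a substitute for Proposition \ref{stable}(c) is needed. Finally, the proofs do not say how small $\sigma$ must be. For the coefficients of \cite{JKR} one has $\sigma\approx0.515$ and $0.17/\sigma<1$, so there is no conflict with the single transition seen in their simulations.

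\end{document}
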